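# A Direct Convergence Proof for the Inexact Majorization-Minimization Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck and Pan proved a convergence theorem for a majorization-minimization method in which every step achieves a fixed fraction of the best decrease offered by the majorizer. We give a simpler proof of the whole theorem. The objective is proper and closed, and the majorizer is tight at its base point, upper semicontinuous in that point, and bounded below in its other argument. The proof consists of one chain of inequalities, which is used once in a limit and once in a sum. It needs no auxiliary lemma, no semicontinuity of the stationarity measure and no case distinction. It also shows that, if an accumulation point exists, the objective values converge to the value at that point.

## 1 Introduction

We are concerned with the problem

$$\min\{F(\mathbf{x}) : \mathbf{x}\in\mathbb{R}^n\}, \tag{1}$$

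in which $F:\mathbb{R}^n\to(-\infty,\infty]$ is proper and closed. A *majorization-minimization (MM)* method replaces $F$ by an upper bound that is tight at the current iterate, and then decreases that bound. A survey of the convergence theory is given in [4].

Beck and Pan [1] only ask each step to achieve a fraction $\gamma\in(0,1]$ of the optimal decrease of the bound. Their main result [1, Theorem 3] states that the method is a descent method and that every accumulation point is a global minimizer of its own majorizer. If such a point exists, the smallest value of a stationarity measure $S$ over the first $K$ iterates is $O(1/K)$. Their proof first establishes properties of $S$, notably its lower semicontinuity [1, Lemma 3]. It then distinguishes bounded from unbounded objective values, shows in the bounded case that $S$ tends to zero along the iterates, and transfers this to the accumulation point. We know of no other proof in this generality.

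The closest precursor of our argument is due to Razaviyayn, Hong and Luo [7, Theorem 1]. For exact steps and jointly continuous majorizers, they compare the next objective value with the majorizer at a fixed test point and pass to the limit. We borrow this idea. Inexactness criteria with a fixed relative accuracy appear, for convex subproblems, in [2] and [5]. Convergence of the objective values to the value at an accumulation point is proved for a different, line-search method in [6, Theorem 6].

The argument of [7] does not apply as it stands. An inexact step leaves the term $(1-\gamma)F(\mathbf{x}^k)$ on the larger side of the inequality, and closedness of $F$ does not bound its limit from above in terms of the value at the accumulation point. Our observation is that this term needs no estimate. The monotone sequences $F(\mathbf{x}^k)$ and $F(\mathbf{x}^{k+1})$ have the same limit, so the term cancels.

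Sections 2 and 3 contain the definitions, all of which come from [1]. Section 4 describes the method and proves the theorem. No result from the literature is used in the proof.

**Notations.** We write $\mathrm{dom}(F)=\{\mathbf{x}:F(\mathbf{x})<\infty\}$. *Closed* means lower semicontinuous, and an *accumulation point* is the limit of a subsequence. The one-sided directional derivative of $F$ at $\mathbf{x}$ along $\mathbf{d}$ is $F'(\mathbf{x};\mathbf{d})$.

## 2 Majorizers

**Definition 1 (majorizer).** We call $h:\mathbb{R}^n\times\mathbb{R}^n\to(-\infty,\infty]$ a **majorizer** of $F$ if

- (A) $F(\mathbf{y})\le h(\mathbf{y},\mathbf{x})$ for all $\mathbf{x},\mathbf{y}\in\mathbb{R}^n$;
- (B) $h(\mathbf{x},\mathbf{x})=F(\mathbf{x})$ for all $\mathbf{x}\in\mathrm{dom}(F)$;
- (D) $h(\mathbf{y},\cdot)$ is upper semicontinuous for each $\mathbf{y}\in\mathrm{dom}(F)$.

The labels are those of [1, Definition 2]. There $F$ is also *directionally differentiable*: its domain is convex, and $F'(\mathbf{x};\mathbf{z}-\mathbf{x})$ exists in $[-\infty,\infty]$ for all $\mathbf{x},\mathbf{z}\in\mathrm{dom}(F)$. A majorizer of such a function is **consistent** if, in addition,

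- (C) for each $\mathbf{x}\in\mathrm{dom}(F)$, the function $h(\cdot,\mathbf{x})$ is directionally differentiable, has domain $\mathrm{dom}(F)$, and has derivative $F'(\mathbf{x};\mathbf{z}-\mathbf{x})$ at $\mathbf{x}$ along $\mathbf{z}-\mathbf{x}$ for every $\mathbf{z}\in\mathrm{dom}(F)$.

The convergence theorem requires neither (C) nor directional differentiability.

## 3 The Stationarity Measure

**Assumption 1.** *The function $h(\cdot,\mathbf{x})$ is bounded below for each $\mathbf{x}\in\mathrm{dom}(F)$.*

This follows from either of the two hypotheses used in [1], namely that the infimum of $h(\cdot,\mathbf{x})$ is always finite (Assumption 2 there) or always attained (Assumption 3 there). By (B) and Assumption 1, the quantity

$$S(\mathbf{x}):=F(\mathbf{x})-\inf_{\mathbf{y}}h(\mathbf{y},\mathbf{x}) \tag{2}$$

is finite for every $\mathbf{x}\in\mathrm{dom}(F)$.

**Definition 2 (strong stationarity).** A point $\mathbf{x}\in\mathrm{dom}(F)$ is **strongly stationary** with respect to $h$ if $S(\mathbf{x})=0$.

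Such a point minimizes $h(\cdot,\mathbf{x})$, so all one-sided difference quotients of this function at $\mathbf{x}$ are nonnegative. If $h$ is consistent, (C) therefore gives ordinary stationarity: $F'(\mathbf{x};\mathbf{z}-\mathbf{x})\ge0$ for all $\mathbf{z}\in\mathrm{dom}(F)$.

## 4 The Inexact MM Method

### *4.1 The Scheme*

**Algorithm 1.** *Inexact majorization-minimization (IMM) [1].*

- *Fix $\gamma\in(0,1]$ and $\mathbf{x}^0\in\mathrm{dom}(F)$.*
- *Given $\mathbf{x}^k$, choose $\mathbf{x}^{k+1}$ with*

$$h(\mathbf{x}^{k+1},\mathbf{x}^k)\le F(\mathbf{x}^k)-\gamma S(\mathbf{x}^k). \tag{3}$$

By (A), (3) and induction, the iterates lie in $\mathrm{dom}(F)$. For $\gamma<1$ a step always exists: take $\mathbf{x}^{k+1}=\mathbf{x}^k$ if $S(\mathbf{x}^k)=0$, and otherwise note that the right-hand side of (3) exceeds $\inf_{\mathbf{y}}h(\mathbf{y},\mathbf{x}^k)$. For $\gamma=1$, condition (3) says that $\mathbf{x}^{k+1}$ minimizes $h(\cdot,\mathbf{x}^k)$. This is the exact MM method, which is well defined when these minimizers exist.

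### *4.2 Convergence Analysis*

Parts 1–4 below contain parts 1–4 of [1, Theorem 3]. Part 5 of that theorem, which concerns the exact method, is the case $\gamma=1$. The assertion $F(\mathbf{x}^k)\to F(\mathbf{x}^*)$ is not stated in [1].

**Theorem 1 (convergence of IMM).** *Let $F$ be proper and closed, and let $h$ be a majorizer of $F$ satisfying Assumption 1. Let $\{\mathbf{x}^k\}_{k\ge0}$ be generated by Algorithm 1 with $\gamma\in(0,1]$. Then:*

1. *$F(\mathbf{x}^k)-F(\mathbf{x}^{k+1})\ge\gamma S(\mathbf{x}^k)$ for all $k\ge0$.*
2. *$F(\mathbf{x}^{k+1})\le F(\mathbf{x}^k)$ for all $k\ge0$, with strict inequality when $S(\mathbf{x}^k)>0$.*
3. *Every accumulation point $\mathbf{x}^*$ is strongly stationary, and $F(\mathbf{x}^k)\to F(\mathbf{x}^*)$.*
4. *For every accumulation point $\mathbf{x}^*$ and every integer $K\ge1$,*

$$\min_{0\le k<K}S(\mathbf{x}^k)\le\frac{F(\mathbf{x}^0)-F(\mathbf{x}^*)}{\gamma K}.$$

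*Proof.* Write $F_k=F(\mathbf{x}^k)$. By (A), (3) and (2), for every $k$ and every $\mathbf{y}$,

$$F_{k+1}\;\le\;F_k-\gamma S(\mathbf{x}^k)\;\le\;(1-\gamma)F_k+\gamma\,h(\mathbf{y},\mathbf{x}^k). \tag{4}$$

*Parts 1 and 2.* The first inequality is part 1. For $\mathbf{y}=\mathbf{x}^k$ the right-hand side equals $F_k$ by (B), and part 2 follows.

*Part 3.* Let $\mathbf{x}^{k_j}\to\mathbf{x}^*$, and let $\ell$ be the limit of the nonincreasing sequence $\{F_k\}$. Closedness gives $-\infty<F(\mathbf{x}^*)\le\ell\le F_0$, so $\ell$ is finite and $\mathbf{x}^*\in\mathrm{dom}(F)$. For $\mathbf{y}\in\mathrm{dom}(F)$, take the upper limit of (4) along $k_j$ and use (D):

$$\ell\le(1-\gamma)\ell+\gamma\,h(\mathbf{y},\mathbf{x}^*),\qquad\text{that is,}\qquad \ell\le h(\mathbf{y},\mathbf{x}^*).$$

For all other $\mathbf{y}$ we have $h(\mathbf{y},\mathbf{x}^*)=\infty$ by (A). Hence

$$F(\mathbf{x}^*)\le\ell\le\inf_{\mathbf{y}}h(\mathbf{y},\mathbf{x}^*)\le h(\mathbf{x}^*,\mathbf{x}^*)=F(\mathbf{x}^*).$$

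Equality holds throughout, which means that $S(\mathbf{x}^*)=0$ and $\ell=F(\mathbf{x}^*)$.

*Part 4.* Summing part 1 and using $F_K\ge\ell=F(\mathbf{x}^*)$, we obtain

$$\gamma K\min_{0\le k<K}S(\mathbf{x}^k)\le F_0-F_K\le F_0-F(\mathbf{x}^*). \qquad\square$$

*Remark 1 (comparison with [1]).* The original proof is also short, and our descent estimate and telescoping sum are the same as in [1]. The simplification is in part 3, the only assertion that requires a limiting argument. Three steps of the original have no counterpart here: the lower semicontinuity of $S$, the convergence $S(\mathbf{x}^k)\to0$, and the separate case $F(\mathbf{x}^k)\to-\infty$. Closedness of $F$ and property (D) are each used once.

The semicontinuity of $S$ is not implicit in our proof, as the following example shows.

*Example 1.* The proof remains valid word for word if closedness is weakened to *lower semicontinuity from above* [3]. This is the requirement that $F(\mathbf{z})\le\lim_jF(\mathbf{z}^j)$ whenever $\mathbf{z}^j\to\mathbf{z}$ and the values $F(\mathbf{z}^j)$ are nonincreasing. On $\mathbb{R}$, take

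$$F(x)=\begin{cases}x^2,&x<1,\\ x^2+1,&x\ge1,\end{cases}\qquad h(y,x)=F(y).$$

Properties (A), (B), (D) and Assumption 1 hold. The function $F$ is continuous away from $1$, and it is lower semicontinuous from above at $1$. Indeed, suppose that $z^j\to1$ and $\lim_jF(z^j)<F(1)=2$. Then eventually $0<z^j<1$, so $F(z^j)$ tends to $1$ from strictly below and cannot be nonincreasing.

The proof of Theorem 1 thus applies, although $S=F$ is not lower semicontinuous at $1$.
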